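# A Short Proof of ε-Optimality for a General Class of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The ε-optimality theorem of Meybodi and Lakshmivarahan for strongly absolutely expedient learning algorithms is proved from two one-step estimates and compactness, with no martingale or Markov process theory. The proof gives an explicit step length that serves the whole class.

## 1. INTRODUCTION

A learning algorithm chooses repeatedly among actions with unknown success probabilities and revises its choice probabilities after each trial. It is ε-optimal if a short enough step brings its limiting performance within ε of the best possible. Norman [1] established this property for a linear model with two actions. Lakshmivarahan and Thathachar [2, 3] introduced absolutely expedient algorithms and extended Norman's method to them. Aso and Kimura [4] characterized absolute expediency when the updating functions depend on the action chosen. For a class of this last kind, Meybodi and Lakshmivarahan [5, Theorem 3] proved ε-optimality, and their theorem is our subject.

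The proof in [5] has four stages. Matrix computations show that the average probability of success is a submartingale. The martingale convergence theorem gives absorption at a vertex of the simplex. The absorption probabilities are compared with subregular functions, following Norman. Finally, a subregular function is constructed from properties of $(e^z-1)/z$ quoted from [1, 3].

Among later treatments, Lamberton, Pagès, and Tarrès [6] consider the linear algorithm with two actions. The simplest general argument known to us is that of Oyarzun and Ruf [7, Theorem 2.1], which combines a supermartingale with almost sure convergence. It requires the probability $x$ of the best action to have drift at least $\lambda_k x(1-x)$ per unit step at time $k$, and it takes steps proportional to $\min(1,\lambda_k)$. For a constant step this calls for a constant $\lambda>0$, which does not exist even for the example in [5] (see Section 5).

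The proof below covers the whole class of [5] and never forms the limit of the process. It needs no convergence theorem for martingales, no absorption probabilities, and no auxiliary transcendental equation. Every expectation in it is a finite sum.

Several ingredients are borrowed. The exponential test function is Norman's [1], used here in the form of de Moivre's solution of the gambler's ruin problem. Bounding an exponential by a chord is familiar from Hoeffding [8]. The sum of squares in Proposition 1 and the comparison of upward and downward moves in Proposition 2 have counterparts in [5, (16), (23), (53)]. The observation that a bounded process has summable expected drift is standard [6, 7]. Our contribution is the short derivation of the two estimates and the pointwise inequality (9) that joins them.

Section 2 describes the algorithm and the problem. Sections 3 and 4 contain the proof, and Section 5 gives an example. The proof does not depend on any of the remarks.

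## 2. LEARNING ALGORITHM AND STATEMENT OF PROBLEM

We are given $M\ge2$ coins. A toss of coin $i$ is a success with probability $d_i$ and a failure with probability $c_i=1-d_i$, where

$$1>d_1>d_2>\cdots>d_M>0. \tag{1}$$

Let $S_M$ be the simplex of probability vectors $p=(p_1,\dots,p_M)$, and let $V_M=\{e_1,\dots,e_M\}$ be its set of vertices. Fix a step length $0<\theta\le1$ and an initial state $p(0)\in S_M$. In state $p(k)=p$, coin $i$ is tossed with probability $p_i$, and the next state $p(k+1)=p'$ is

$$
\begin{aligned}
p_i'&=p_i+\theta f_i^i(p), & p_j'&=p_j-\theta f_j^i(p)\quad(j\ne i) &&\text{after success},\\
p_i'&=p_i-\theta g_i^i(p), & p_j'&=p_j+\theta g_j^i(p)\quad(j\ne i) &&\text{after failure}.
\end{aligned}\tag{2}
$$

We write $E_p$ for expectation over one step from $p$.

The hypotheses are those of [5]. The functions $f_j^i,g_j^i:S_M\to[0,1]$ are continuous. For some functions $\alpha,\beta,\gamma,\delta$ with values in $[0,1]$,

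$$f_j^i=\beta[i,j,p]\,p_j\quad(j\ne i),\qquad f_i^i=\alpha[i,p](1-p_i)=\sum_{j\ne i}f_j^i, \tag{C.1}$$

$$g_j^i=\delta[i,j,p](1-p_j)\quad(j\ne i),\qquad g_i^i=\gamma[i,p]\,p_i=\sum_{j\ne i}g_j^i. \tag{C.2}$$

These conditions keep the state in $S_M$. Next,

$$\text{for each }p\in S_M-V_M\text{ there is an }s\text{ with }(\alpha[s,p]+\gamma[s,p])\,p_s>0. \tag{A.1}$$

Finally, for all $i$ and $p$,

$$\sum_{j\ne i}p_j\beta[i,j,p]=\sum_{j\ne i}p_j\beta[j,i,p], \tag{S.1}$$

$$\sum_{j\ne i}p_i(1-p_j)\delta[i,j,p]=\sum_{j\ne i}p_j(1-p_i)\delta[j,i,p]. \tag{S.2}$$

The remaining condition (A.2) of [5], that $\gamma[s,e_s]=0$ for all $s$, will not be used.

STATEMENT OF PROBLEM. Let $\eta(k)=\sum_i d_i\,p_i(k)$. Given $\varepsilon>0$ and $p(0)$ in the interior of $S_M$, we must show that $\lim_k|E[\eta(k)]-d_1|$ exists and is less than $\varepsilon$ for all sufficiently small $\theta$.

## 3. CONVERGENCE OF THE EXPECTED SUCCESS PROBABILITY

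Call a square matrix *balanced* if its $i$th row and $i$th column have the same sum, for every $i$. Define

$$a_{ij}=p_i f_j^i(p),\qquad b_{ij}=p_i\,g_j^i(p)\quad(i\ne j),\qquad a_{ii}=b_{ii}=0.$$

Condition (S.1), multiplied by $p_i$, says that $(a_{ij})$ is balanced. Condition (S.2) says that $(b_{ij})$ is balanced. Put

$$W(p)=\frac12\sum_{i,j}(a_{ij}+b_{ij})(d_i-d_j)^2.$$

This function is continuous and nonnegative. If $p\notin V_M$ and $s$ is as in (A.1), then $0<p_s<1$, and so

$$\sum_j(a_{sj}+b_{sj})=p_s(1-p_s)\alpha[s,p]+p_s^2\gamma[s,p]>0.$$

As the $d_i$ are distinct, it follows that

$$W(p)>0\qquad\text{for }p\in S_M-V_M. \tag{3}$$

PROPOSITION 1. *The sequence $E[\eta(k)]$ converges, and $E[W(p(k))]\to0$.*

*Proof.* A success of coin $i$ has probability $p_id_i$ and moves mass $\theta f_j^i$ from each $j\ne i$ to $i$. A failure has probability $p_ic_i$ and moves mass $\theta g_j^i$ from $i$ to each $j\ne i$. Since $d_j-d_i=c_i-c_j$, the expected change of $\eta$ in one step from $p$ is

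$$\theta\sum_{i,j}a_{ij}\,d_i(d_i-d_j)+\theta\sum_{i,j}b_{ij}\,c_i(c_i-c_j). \tag{4}$$

Substitute $x_i(x_i-x_j)=\frac12(x_i-x_j)^2+\frac12(x_i^2-x_j^2)$ in both sums. The terms $x_i^2-x_j^2$ sum to zero against a balanced matrix, so (4) equals $\theta W(p)$. Hence

$$E[\eta(k+1)]-E[\eta(k)]=\theta E[W(p(k))]\ge0. \tag{5}$$

Thus $E[\eta(k)]$ is nondecreasing and bounded by $d_1$. It converges, and its increments tend to zero. ■

## 4. ε-OPTIMALITY

Define

$$\rho=\max\left\{\frac{d_2}{d_1},\frac{c_1}{c_2}\right\},\qquad h(p)=\rho^{\,p_1/\theta}.$$

By (1), $0<\rho<1$.

PROPOSITION 2. *For every $k$, $E[h(p(k))]\le h(p(0))$.*

*Proof.* Fix $p$. Let $u=(p_1'-p_1)/\theta\in[-1,1]$, with positive and negative parts $u^+$ and $u^-$. By balance we may write

$$A=\sum_j a_{1j}=\sum_j a_{j1},\qquad B=\sum_j b_{1j}=\sum_j b_{j1}.$$

The first coordinate can rise only when coin 1 succeeds or another coin fails. It can fall only in the other two cases. Therefore

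$$
\begin{aligned}
E_p[u^+]&=d_1A+\sum_{j\ne1}c_jb_{j1}\ \ge\ d_1A+c_2B,\\
E_p[u^-]&=\sum_{j\ne1}d_ja_{j1}+c_1B\ \le\ d_2A+c_1B,
\end{aligned}
$$

and so

$$E_p[u^-]\le\rho\,E_p[u^+]. \tag{6}$$

The convex function $u\mapsto\rho^u$ lies below its chords over $[-1,0]$ and $[0,1]$. That is,

$$\rho^u\le1+(\rho^{-1}-1)(u^--\rho u^+). \tag{7}$$

By (6) and (7), $E_p[h(p')]=h(p)E_p[\rho^u]\le h(p)$. Induction on $k$ completes the proof. ■

The theorem of Meybodi and Lakshmivarahan now follows, with an explicit bound.

THEOREM. *Assume* (C.1), (C.2), (A.1), (S.1), *and* (S.2). *For every $0<\theta\le1$ and $p(0)\in S_M$,*

$$\lim_{k\to\infty}|E[\eta(k)]-d_1|\le\rho^{\,p_1(0)/\theta}. \tag{8}$$

*In particular, if $p_1(0)>0$ and $\varepsilon>0$, there is a $\theta^*\in(0,1)$ such that the limit is less than $\varepsilon$ for all $0<\theta<\theta^*$.*

*Proof.* Fix $\theta$ and $\tau>0$. The compact set

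$$K=\{p\in S_M:\ 1-p_1\ge h(p)+\tau\}$$

contains no vertex, because $1-p_1=0$ at $e_1$ and $h=1$ at the other vertices. By (3) and continuity, there is a $w>0$ with $W\ge w$ on $K$. Then

$$1-p_1\le h(p)+\tau+\frac{W(p)}{w}\qquad\text{for all }p\in S_M. \tag{9}$$

Indeed, on $K$ the last term is at least 1, and off $K$ the first two terms suffice.

Since $0\le d_1-\eta(k)\le1-p_1(k)$, inequality (9) and Proposition 2 give

$$0\le d_1-E[\eta(k)]\le h(p(0))+\tau+\frac{E[W(p(k))]}{w}.$$

Let $k\to\infty$, using Proposition 1, and then let $\tau\to0$. This proves (8). If $p_1(0)>0$, the right side of (8) tends to zero with $\theta$. ■

REMARK 1. For $\varepsilon<1$ one may take

$$\theta^*=\min\left\{\frac12,\ \frac{p_1(0)\log(1/\rho)}{\log(1/\varepsilon)}\right\}.$$

This depends only on $\varepsilon$, $p_1(0)$, $d_1$, and $d_2$, and not on the updating functions.

REMARK 2. Convergence with probability one can be recovered afterwards. Let $\theta<1$. By (5), $\sum_kW(p(k))$ has finite expectation, so $W(p(k))\to0$ almost surely. By (3) and compactness, the distance from $p(k)$ to $V_M$ then tends to zero. No coordinate changes by more than $\theta<1$ in one step, so $p(k)$ converges to a single vertex. Proposition 2 and bounded convergence give the gambler's ruin bound

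$$\operatorname{Prob}[p(k)\to e_1]\ge\frac{1-\rho^{\,p_1(0)/\theta}}{1-\rho^{1/\theta}}.$$

REMARK 3. The number $\rho$ replaces the quantity $e^*$ of [5, (53)], which in general depends on $p$. The denominator there contains $c_M$, but the lower bound required for $c_j$, $j\ne1$, is $c_2$.

The method of [1, 3, 5] gives a larger exponent than $\log(1/\rho)$, namely the root $y$ of $V(y)=1/\rho$, where $V(z)=\int_0^1e^{zt}\,dt$. This exponent is not part of the statement of the theorem, but it too follows from (6). Since $-p_1\le u\le1-p_1$, shorter chords give

$$e^{-yu}\le1+yV(yp_1)\,u^--yV(yp_1-y)\,u^+.$$

Convexity of $\log V$ gives $V(yp_1)\le V(y)V(yp_1-y)$. Hence $E_p[e^{-yu}]\le1$, and $e^{-y}$ may replace $\rho$ in (8) and in Remark 2.

REMARK 4. Conditions (S.1) and (S.2) entered only through balance, and balance is forced by absolute expediency (compare [5, Theorem 2]). Suppose (4) is nonnegative for all distinct $d_i\in(0,1)$, in any order. By continuity it stays so when $d_m=t+s$ and all other $d_i$ equal $t\in(0,1)$. It then equals

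$$\theta s\Big[t\sum_j(a_{mj}-a_{jm})-(1-t)\sum_j(b_{mj}-b_{jm})\Big]+O(s^2).$$

Since $s$ may have either sign, the bracket vanishes for every $t$, so both sums are zero. The theorem therefore applies to every absolutely expedient algorithm (2) satisfying (C.1), (C.2), and (A.1).

## 5. AN EXAMPLE

The algorithm simulated in [5] has, for constants $0<\kappa_1,\kappa_2<1$ and $i\ne j$,

$$a_{ij}=\kappa_1\,p_ip_j(1-p_i)(1-p_j),\qquad b_{ij}=\kappa_2\,p_i^2p_j^2(1-p_i)(1-p_j).$$

Both matrices are symmetric, hence balanced. Away from the vertices some $a_{ij}$ is positive, so (A.1) holds and the theorem applies. For instance, if $d_1=0.8$, $d_2=0.6$, and $p_1(0)=1/3$, then $\rho=3/4$. Every $\theta\le0.02$ then gives a limiting error below $0.01$.

For $M=2$, put $x=p_1$. The expected increment of $p_1$ is

$$\theta(d_1-d_2)\left[\kappa_1x^2(1-x)^2+\kappa_2x^3(1-x)^3\right].$$

This is not bounded below by any positive multiple of $x(1-x)$, so the drift condition of [7] fails for every constant $\lambda>0$. Inequality (6) is unaffected, because it compares the upward and downward moves only with each other.

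## 6. CONCLUSIONS

The conditions for strong absolute expediency make two matrices balanced. Balance turns the drift of $\eta$ into a sum of squares, and it makes the expectation of $\rho^{p_1/\theta}$ nonincreasing. One compactness inequality converts these two facts into ε-optimality for the full class, with a step length that does not depend on the algorithm.
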